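\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PV}{\mathcal{P}}
\newcommand{\Surf}{\mathcal{S}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Size-Exact Adaptive Test\\ for Exponentially Many Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a test for $p$ moment inequalities that needs no simulation, sample splitting, moment selection step or inverse variance matrix. In a normal model with known variance it has exact size for every $p$ and every correlation matrix, singular or not. For non-normal data with estimated variance its size error is $O(n^{-c})$, uniformly over $p\le\exp(n^c)$ and over all correlation structures. Inequalities that are slack by a multiple of $\sqrt{\log(pn)}$ standard errors do not affect the decision asymptotically. If the remaining inequalities bind, the rejection probability tends to the nominal level, however many they are. The test detects violations at the minimax rate, and it detects smaller ones when few inequalities are close to binding.
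\end{abstract}

\section{Introduction}

Economic models often imply more moment inequalities than there are observations. A revealed preference argument gives one inequality for each action not taken, and a conditional moment inequality gives one for each instrument function. Eliminating nuisance parameters can multiply the number again. Most of these inequalities are typically slack, but the researcher does not know which.

For a fixed number of moments, Cox and Shi (2023) found a remarkably simple way to deal with slackness. Their refined conditional chi-squared (RCC) test requires neither simulation nor a moment selection threshold. It has exact size in the normal model and is uniformly asymptotically valid. It also satisfies \emph{irrelevance of distant inequalities} (IDI): when some inequalities become very slack, the test becomes the one that omits them. However, the test inverts an estimated variance matrix, and its asymptotic theory fixes the dimension. Cox and Shi raise the high-dimensional case in a remark, suggesting that a sparse or shrinkage variance estimator might be used there.

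We show that all of these properties can be had with exponentially many inequalities, and that no restriction on their correlations is needed. There are three results. First, our test has exact size and the IDI property in the normal model, for any correlation matrix. Second, without normality, its null rejection probability is within $Cn^{-c}$ of the normal one whenever $\log p\le n^c$. Consequently the test is uniformly valid, and it is asymptotically exact for every nonempty set of binding inequalities when the others are distant. Third, it detects a violation of order $\sqrt{\log(pn)}$ standard errors. If only $k$ inequalities are not distant, it detects any violation of larger order than $\sqrt{\log(2k)}$.

The starting point is the argument behind the RCC test, which extends Al Mohamad et al.\ (2020). The sample space is divided into rays, and slackness can only move probability toward the start of each ray. We divide the sample space into paths instead. A path begins as a gradient curve of a smooth maximum of the $t$-statistics and, on reaching a certain surface, continues as a straight line. The reason for the two pieces is the central limit theorem. With $p$ larger than $n$ the moments have no limiting distribution, so continuity of the $p$-value is of no use: we need its derivatives to grow at most polynomially in $\log p$. Gradient curves fill the space, which gives exact size, but they can be exponentially unstable when followed forward. Straight rays are stable, and so are gradient curves followed backward. We place the surface so that, apart from an event that is rare under the null, only these two stable operations matter for the decision.

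The leading tests for many inequalities are those of Chernozhukov, Chetverikov and Kato (2019) and Bai, Santos and Shaikh (2022). They also allow exponentially many inequalities. They adapt to slackness through a preliminary step with a user-chosen level, and they use the bootstrap or a conservative union bound. Koning and Bekker (2019) obtain randomization tests that are exact under symmetry when all inequalities bind. Sample splitting, as in Bai et al.\ (2026), gives normal critical values, but the decision depends on the split. Closest in spirit to the RCC test is the conditional test of Andrews, Roth and Pakes (2023), which is exact in the normal model and has the IDI property. Its asymptotic theory holds the number of moments fixed, as does the extension of the conditional chi-squared test by Cox, Shi and Shimizu (2025). We know of no earlier nonrandomized test that has been shown to keep the properties of the RCC test when the number of moments exceeds the sample size.

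Several of our tools are borrowed. Determinant weights like ours appear in the Kac--Rice tests of Taylor, Loftus and Tibshirani (2016) and Aza\"is, Dalmao and De Castro (2024). Weighting a density along the trajectories of a vector field is the basis of the importance sampler of Rotskoff and Vanden-Eijnden (2019). Lindeberg's method and the smooth maximum are standard in high-dimensional normal approximation; see Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013). What is new is the system of paths and the proof that its $p$-value is regular enough for these methods.

Section 2 defines the test and states the results. Section 3 applies them to conditional moment inequalities and subvector inference. Section 4 concludes. Proofs are in the appendix.

\section{Full-Vector Inference}

Let $m(W_i,\theta)\in\R^p$ and $\overline m=n^{-1}\sum_{i=1}^n m(W_i,\theta)$, where $n\ge2$. We fix $\theta$, drop it from the notation, and test
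\[
H_0:\ \E\,\overline m\le0
\]
at a level $\alpha\in(0,1/2)$. Confidence sets follow by inversion. Because the variance may be singular, equalities and systems $A\E\overline m\le b$ are covered by redefining the moments.

Let $\sigma_j^2=\operatorname{Var}(\sqrt n\,\overline m_j)>0$, let $\Omega$ be the correlation matrix of $\overline m$, and let $\mu_j=\sqrt n\,\E\overline m_j/\sigma_j$. The test uses the statistics $\hat t_j=\sqrt n\,\overline m_j/\hat\sigma_j$ and an estimated correlation matrix $\widehat\Omega$.

\subsection{Test Construction}

We define a $p$-value $\PV(t,\Omega)$ for every $t\in\R^p$ and every correlation matrix $\Omega$. Fix $\beta\ge5\sqrt{\log(2p)}$. For $y\in\R^p$ put
\[
f(y)=\frac1\beta\log\sum_{j=1}^pe^{\beta y_j},\qquad \pi(y)=\nabla f(y),\qquad \kappa(y)=\pi(y)'\Omega\pi(y).
\]
The probability vector $\pi(y)$ favors the largest coordinates of $y$, and $\kappa(y)\in[0,1]$ is the variance of the corresponding weighted moment. The Hessian of $f$ is $H=\beta(\operatorname{diag}\pi-\pi\pi')$. Define
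\[
\psi(y)=\kappa(y)-\exp\{-4(f(y)+1)/\beta\},\qquad \Surf=\{y:\psi(y)=0\}.
\]
The \emph{path} through $y\in\Surf$ is the curve $\gamma_y:\R\to\R^p$ with $\gamma_y(0)=y$ and
\[
\dot\gamma_y(s)=\Omega\,\pi_y(s),\qquad
\pi_y(s)=\begin{cases}\pi(\gamma_y(s))&\text{if }s<0,\\ \pi(y)&\text{if }s\ge0.\end{cases}
\]

\begin{lemma}\label{lem:paths}
If $\kappa(t)>0$, there is exactly one pair $(\hat y,\hat s)\in\Surf\times\R$ with $t=\gamma_{\hat y}(\hat s)$. The sign of $\hat s$ is the sign of $\psi(t)$.
\end{lemma}

Next we weight each path. With $\pi$, $\kappa$ and $H$ evaluated at $y$, let
\[
q_y(s)=\pi'(2\kappa I+\beta\Omega H)(I+s\Omega H)^{-1}\Omega\pi,\qquad
Q_y(s)=\det(I+s\Omega H)\frac{q_y(s)}{q_y(0)}
\]
for $s\ge0$. The matrix $I+s\Omega H$ is always invertible. The weight is
\begin{equation}\label{eq:w}
w_y(s)=\begin{cases}
Q_y(s)\exp\{-s\pi'y-s^2\kappa/2\}&\text{if }s\ge0,\\[4pt]
\exp\Big\{-\displaystyle\int_s^0\big[\beta-\beta\kappa(\gamma_y(u))-\pi_y(u)'\gamma_y(u)\big]du\Big\}&\text{if }s<0.
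\end{cases}
\end{equation}
The $p$-value is the share of the weight that lies beyond the observed point:
\begin{equation}\label{eq:P}
\PV(t,\Omega)=\int_{\hat s}^\infty w_{\hat y}(s)\,ds\Big/\int_{-\infty}^\infty w_{\hat y}(s)\,ds .
\end{equation}
The numerator is finite, and the ratio is zero if the denominator is infinite. If $\kappa(t)=0$, we set $\PV=1\{f(t)\le\beta\}$. The \emph{path test} is
\[
\phi=1\{\PV(\hat t,\widehat\Omega)\le\alpha\},\qquad\text{with }\beta=5\sqrt{\log(pn)}.
\]
For a nonempty $J\subseteq\{1,\dots,p\}$, let $\phi_J$ be the test that uses only the inequalities in $J$, with the same $\beta$.

No random numbers are involved. When $\psi(t)>0$, the point $y_s$ solving $y+s\Omega\pi(y)=t$ comes from a smooth convex program, and $\hat s$ is the root of the decreasing function $s\mapsto\psi(y_s)$. When $\psi(t)<0$, one follows $\dot y=\Omega\pi(y)$ from $t$ until $\psi=0$. The integrals in (\ref{eq:P}) are one-dimensional.

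\subsection{Finite Sample Properties}

\begin{theorem}\label{thm:normal}
Let $t\sim N(\mu,\Omega)$, where $\Omega$ is any correlation matrix. Compute $\phi$ and $\phi_J$ from $(t,\Omega)$ with any $\beta\ge5\sqrt{\log(2p)}$.
\begin{enumerate}
\item[\textup{(a)}] If $\mu\le0$, then $\PV(t,\Omega)$ has a nondecreasing density on $(0,1)$. In particular, $\E\phi\le\alpha$.
\item[\textup{(b)}] If $\mu=0$, then $\PV(t,\Omega)$ is uniform on $(0,1)$, so $\E\phi=\alpha$.
\item[\textup{(c)}] If $\mu_j\le0$ is fixed for $j\in J$ and $\mu_j\to-\infty$ for $j\notin J$, then $\Pr(\phi\ne\phi_J)\to0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) These are the three finite sample properties of the RCC test. There, the rays are normal to the null polyhedron, and the weight along a ray is $s^{r-1}e^{-s^2/2}$, with $r$ the rank of the active inequalities. Here $Q_y$, which is a polynomial with negative roots, takes the place of $s^{r-1}$. The part $s<0$ plays the role of the Cox--Shi refinement by recovering the probability that the rays miss.

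(2) The constant $\beta$ is not a moment selection threshold. No inequality is discarded, and the size is exact for each permitted $\beta$. The formula for $\beta$ matters only for the normal approximation and for power. \qed

\subsection{Two Simple Examples}

If $p=1$, then $f(y)=y$, $\kappa=1$ and $H=0$. There is one path, through $y=-1$, and its weight is proportional to the normal density. So $\PV=1-\Phi(t)$, and the test is the one-sided $t$-test.

Now write one equality as two inequalities, so that $t=(z,-z)'$ and $\Omega_{12}=-1$. The paths on this line are $\{z>0\}$ and $\{z<0\}$. By Lemma \ref{lem:disint} below, $\PV=2(1-\Phi(|z|))$, and the test is the two-sided $t$-test.

\subsection{Asymptotics}

Let $\xi_{ij}=(m_j(W_i)-\E m_j(W_i))/\sigma_j$. For a vector or matrix, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries.

\begin{assumption}\label{as}
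For an integer $r\ge3$ and constants $\epsilon,M>0$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] $W_1,\dots,W_n$ are independent.
\item[\textup{(b)}] $n^{-3/2}\sum_i\max_j\E|\xi_{ij}|^3+n^{-r/2}\sum_i\E|\xi_i|_\infty^r\le Mn^{-\epsilon}$.
\item[\textup{(c)}] With probability at least $1-Mn^{-\epsilon}$, $\ \max_j|\hat\sigma_j/\sigma_j-1|+|\widehat\Omega-\Omega|_\infty\le Mn^{-\epsilon}$.
\end{enumerate}
\end{assumption}

For i.i.d.\ data and the ordinary sample variance matrix, it is enough that
\begin{equation}\label{eq:iid}
\E|\xi_1|_\infty^r\le n^{r/2-1-\epsilon_0}\quad\text{for some }\epsilon_0>0
\end{equation}
and that $\log p$ is at most a small power of $n$ (Lemma \ref{lem:iid}). For such $p$ and large $n$, condition (\ref{eq:iid}) holds if the standardized moments are uniformly sub-exponential, or if they are bounded by $n^{a}$ with $a<1/2$.

\begin{theorem}\label{thm:size}
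There are constants $c,C>0$, depending only on $(r,\epsilon,M,\alpha)$, such that the following hold whenever Assumption \ref{as} holds, $\log p\le n^c$ and $\mu\le0$.
\begin{enumerate}
\item[\textup{(a)}] With $t\sim N(\mu,\Omega)$,
\[
\big|\E\phi-\Pr(\PV(t,\Omega)\le\alpha)\big|\le Cn^{-c},\qquad\text{and hence}\qquad \E\phi\le\alpha+Cn^{-c}.
\]
\end{enumerate}
Suppose also that $J$ is nonempty and $\mu_j\le-\Lambda$ for all $j\notin J$, where $\Lambda\ge C\sqrt{\log(pn)}$.
\begin{enumerate}
\item[\textup{(b)}] If $\mu_j=0$ for all $j\in J$, then $|\E\phi-\alpha|\le C(n^{-c}+e^{-c\Lambda})$.
\item[\textup{(c)}] $\Pr(\phi\ne\phi_J)\le C(n^{-c}+e^{-c\Lambda})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) Nothing is assumed about $\Omega$. It may be singular or dense, and the moments need not form a Donsker class. The estimator only has to be accurate entry by entry, so the sample correlation matrix can be used although its rank is below $n$.

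(2) The set $J$ in part (b) may have one element or exponentially many. When it has one, part (c) says that the test asymptotically agrees with the one-sided $t$-test of that inequality. \qed

\subsection{Power}

\begin{theorem}\label{thm:power}
\textup{(a)} For all $t$ and $\Omega$, $\ \PV(t,\Omega)\le\exp(6\beta-\max_jt_j)$.

\textup{(b)} There is a universal constant $K$ with the following property. Consider a sequence of distributions satisfying Assumption \ref{as} with fixed constants and $\log p\le n^c$, where $c$ is as in Theorem \ref{thm:size}. Let $\Delta=\max_j\mu_j>0$ and $k=\#\{j:\mu_j>-K\beta\}$. Then $\E\phi\to1$ if either
\[
\Delta\ge7\beta\ \text{ for all }n\qquad\text{or}\qquad \Delta/\sqrt{\log(2k)}\to\infty .
\]
\end{theorem}

\noindent\textbf{Remarks.} (1) With $k\to\infty$ independent normal moments, no level-$\alpha$ test is uniformly consistent against a single violation of size $(1-\eta)\sqrt{2\log k}$, $\eta>0$; see Chernozhukov, Chetverikov and Kato (2019). So the first condition has the minimax order whenever $p$ is at least a power of $n$. The second is, up to a factor that may diverge arbitrarily slowly, the best possible even for a researcher who is told which inequalities are distant.

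(2) These are statements about rates. The constants are conservative, and we do not claim that the test dominates the RCC test or the bootstrap tests at given alternatives. \qed

\section{Conditional Inequalities and Subvector Inference}

Consider $H_0:\E[Y|Z]\le0$ a.s., with i.i.d.\ data and $Z\in[0,1]^d$. The tests of Andrews and Shi (2013) and Chetverikov (2018) combine simulation with moment selection. Fix $\eta\in(0,1)$ and apply the path test to the moments $Y1\{Z\in B\}$, where $B$ ranges over the dyadic cubes of volume at least $n^{-1+\eta}$.

\begin{corollary}\label{cor}
Suppose $|Y|\le M$, $\operatorname{Var}(Y|Z)\ge1/M$, and the density of $Z$ lies in $[1/M,M]$. Uniformly over such distributions, the following hold.
\begin{enumerate}
\item[\textup{(a)}] Under $H_0$, $\E\phi\le\alpha+Cn^{-c}$. If $\E[Y|Z]=0$ a.s., then $|\E\phi-\alpha|\le Cn^{-c}$.
\item[\textup{(b)}] Let $a\in(0,1]$ satisfy $d/(2a+d)<1-\eta$, and let $L>0$. There is a $C'$ such that $\E\phi\to1$ if $\E[Y|Z=z]$ is H\"older continuous with exponent $a$ and constant $L$ and its maximum is at least $C'(\log n/n)^{a/(2a+d)}$.
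\end{enumerate}
\end{corollary}

The rate in (b) is the optimal one in Chetverikov (2018), and the test does not use $a$ or $L$.

The results also cover the subvector problem of Cox and Shi (2023). There, $\ell$ inequalities are linear in $d_\delta$ nuisance parameters, with a coefficient matrix $C_Z$ that is known given the instruments. Their Lemma 1 replaces this system by one inequality for each vertex of $\{h\ge0:C_Z'h=0,\ \mathbf 1'h=1\}$. A vertex is determined by its support, which has at most $d_\delta+1$ elements, so $\log p\le(d_\delta+1)\log(\ell+1)$. If Assumption \ref{as} holds for the resulting moments conditionally on the instruments, Theorems \ref{thm:size} and \ref{thm:power} therefore allow $d_\delta$ and $\log \ell$ to grow like small powers of $n$. Unlike their procedure, this application requires enumerating the vertices.

\section{Conclusion}

Exact size, uniform validity and irrelevance of distant inequalities can be obtained together, without simulation or moment selection, for exponentially many inequalities with arbitrary correlations. The resulting test also has rate-optimal power. We have not optimized the exponent $c$ or the numerical constants in the test, and we have not studied its finite sample power numerically.

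\appendix

\section{Proof of Theorem \ref{thm:normal}}

Let $R=\Omega^{1/2}$, $V=R\pi$, $\widetilde H=RHR$ and $\|b\|_\Omega=(b'\Omega b)^{1/2}$. Then $\kappa=\|V\|^2$, the matrix $\widetilde H$ is positive semidefinite with $\tr\widetilde H=\beta(1-\kappa)$, and
\begin{equation}\label{eq:q}
q_y(s)=V'(2\kappa I+\beta\widetilde H)(I+s\widetilde H)^{-1}V\ \ge\ \frac{2\kappa^2}{1+s\beta}.
\end{equation}
Differentiating $\psi$ gives
\begin{equation}\label{eq:gradpsi}
R\nabla\psi=\frac2\beta\big(2e^{-4(f+1)/\beta}I+\beta\widetilde H\big)V .
\end{equation}
Let $\Ent(y)=-\sum_j\pi_j(y)\log\pi_j(y)$. Note that $\beta>4$ and
\begin{equation}\label{eq:basic}
\pi(y)'y=f(y)-\Ent(y)/\beta,\qquad 0\le\Ent\le\log p\le\beta^2/25 .
\end{equation}
Also $\max_jy_j\le f(y)\le\max_jy_j+\beta/25$, the function $f$ is $1$-Lipschitz for $|\cdot|_\infty$, and $|\Omega b|_\infty\le\|b\|_\Omega$. In particular $|\Omega\pi|_\infty\le\sqrt\kappa\le1$. We will use the Mills ratio bound
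\begin{equation}\label{eq:mills}
\int_0^\infty e^{-au-u^2/2}du\ge\frac1{a_++1},\qquad a\in\R .
\end{equation}

\subsection{Auxiliary Lemmas}

The first lemma collects deterministic properties of the paths.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[\textup{(a)}] $f(\gamma_y(s))$ is nondecreasing and $1$-Lipschitz in $s$. If $\psi(t)>0$, then
\[
-1\le f(\hat y)\le f(t),\qquad \kappa(\hat y)\ge e^{-4(f(t)+1)/\beta},\qquad \hat s\,\kappa(\hat y)\le f(t)+1 .
\]
\item[\textup{(b)}] $Q_y(s)=\prod_i(1+s\eta_i)$ with $\eta_i\ge0$ and $\sum_i\eta_i\le\beta$. Hence $0\le(\log Q_y)'\le\beta$ and $\int_0^\infty w_y\ge1/(f(y)_++1)$.
\item[\textup{(c)}] If $\psi(t)\le0$ and $f(t)+1\le3\beta/8$, then $\PV(t,\Omega)\ge1/2$. If moreover $t\in\Surf$, then $w_t(-\tau)\le e^{-\tau}$ for all $\tau\ge0$.
\item[\textup{(d)}] If $y\in\Surf$ and $y\le\Omega v$ for some $v$, then $w_y(-\tau)\le\exp\{-\beta\tau+(\beta+\|v\|_\Omega)^2/2\}$ for all $\tau\ge0$.
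\end{enumerate}
\end{lemma}

The second gives the normal law along a path.

\begin{lemma}\label{lem:disint}
Let $t\sim N(\mu,\Omega)$ with $\mu\in\R^p$. Then $\kappa(t)>0$ a.s., and given $\hat y=y$ the density of $\hat s$ is proportional to
\[
w_y(s)\exp\Big\{\int_0^s\pi_y(u)'\mu\,du\Big\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:normal}}

Write $t=\mu+Rz$ with $z\sim N(0,I_p)$. Since $\mu\le0$ and both $Rz$ and $\hat y-t$ lie in the range of $\Omega$, Lemma \ref{lem:det}(d) applies to $\hat y$. With Lemma \ref{lem:det}(b), this shows that $\int w_{\hat y}<\infty$.

Given $\hat y=y$, the $p$-value is a decreasing bijective function of $\hat s$, from $\R$ onto $(0,1)$, with derivative proportional to $-w_y$. By Lemma \ref{lem:disint}, its conditional density at the value corresponding to $s$ is proportional to $\exp\{\int_0^s\pi_y(u)'\mu\,du\}$. This is nonincreasing in $s$ if $\mu\le0$ and constant if $\mu=0$. Averaging over $y$ proves (a) and (b).

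For (c), fix $z$ such that $\kappa>0$ and $\psi\ne0$ at $t_J$ in the reduced problem. By Lemmas \ref{lem:paths} and \ref{lem:disint}, almost every $z$ qualifies. Write points as $t+d$. The functions $f(t+d)$ and $\pi(t+d)$ are smooth in $d$ and in the vector $(e^{\beta t_j})_j\in[0,\infty)^p\setminus\{0\}$. Setting its coordinates outside $J$ to zero gives the reduced problem.

The proof of Lemma \ref{lem:paths} obtains $\hat s$ as the root of a strictly monotone function, so $\hat s$ and $\hat y-t$ converge to their reduced counterparts. By (\ref{eq:basic}), $w_{\hat y}$ converges pointwise. It is dominated on $s\ge0$ by Lemma \ref{lem:det}(b), because $\kappa(\hat y)$ has a positive limit. It is dominated on $s<0$ by Lemma \ref{lem:det}(d), which applies with $\|v\|_\Omega\le\|z\|+|\hat s|$. So the $p$-value converges a.s.\ to the reduced one, which has no atom at $\alpha$. \qed

\subsection{Proof of the Auxiliary Lemmas}

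\begin{proof}[Proof of Lemma \ref{lem:paths}]
The field $\Omega\pi$ is globally Lipschitz and vanishes exactly where $\kappa=0$. Along a nonconstant solution of $\dot y=\Omega\pi(y)$ we have $\dot f=\kappa>0$ and $\dot\kappa=2V'\widetilde HV\ge0$. So $\psi$ increases strictly, and it is eventually positive because $f\to\infty$. Thus $\psi<0$ on the part $s<0$ of every path, and each $t$ with $\psi(t)<0<\kappa(t)$ lies on exactly one such part.

For $s\ge0$, the equation $y+s\Omega\pi(y)=t$ has the unique solution $y_s=t+Rz_s$, where $z_s$ minimizes $sf(t+Rz)+\|z\|^2/2$. If $\kappa(t)>0$, then $\kappa(y_s)>0$, since otherwise $y_s=t$. We have $\dot z_s=-(I+s\widetilde H)^{-1}V$, so by (\ref{eq:gradpsi})
\begin{equation}\label{eq:dpsi}
\frac{d}{ds}\psi(y_s)=-\frac2\beta V'\big(2e^{-4(f+1)/\beta}I+\beta\widetilde H\big)(I+s\widetilde H)^{-1}V<0 .
\end{equation}
Hence $\psi>0$ on the part $s>0$ of every path, and no point lies on two such parts.

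By convexity, $f(t)\ge f(y_s)+s\kappa(y_s)$. As long as $\psi(y_s)\ge0$, it follows from this and $\kappa\le1$ that
\begin{equation}\label{eq:base}
-1\le f(y_s)\le f(t),\qquad\kappa(y_s)\ge e^{-4(f(t)+1)/\beta},\qquad s\kappa(y_s)\le f(t)+1 .
\end{equation}
These inequalities bound $s$. So if $\psi(t)>0$, then $\psi(y_s)=0$ for some $s>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
(a) Monotonicity follows from $\dot f=\kappa$ for $s<0$ and from convexity for $s\ge0$. The Lipschitz bound follows from $|\Omega\pi|_\infty\le1$. The rest is (\ref{eq:base}).

(b) Let $e$ be the unit vector in the direction of $(2\kappa I+\beta\widetilde H)^{1/2}V$. Then
\[
Q_y(s)=\det(I+s\widetilde H)\,e'(I+s\widetilde H)^{-1}e .
\]
By Cramer's rule this is the determinant of the compression of $I+s\widetilde H$ to $e^\perp$. Let the $\eta_i$ be the eigenvalues of the compression of $\widetilde H$. The integral bound follows from $Q_y\ge1$, (\ref{eq:basic}) and (\ref{eq:mills}).

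(c) We may assume $\kappa(t)>0$. Since $1-e^{-4v}\ge2v$ for $0\le v\le3/8$, the hypotheses give $\beta(1-\kappa(t))\ge2(f(t)+1)_+$. Therefore
\[
\beta(1-\kappa(t))-f(t)\ge f(t)_++1 .
\]
Here $\hat s\le0$, so $f$ and $\kappa$ are no larger at earlier points of the path. By (\ref{eq:basic}), $(\log w_{\hat y})'\ge f(t)_++1$ on $(-\infty,\hat s)$. This proves the second claim and shows that $\int_{-\infty}^{\hat s}w_{\hat y}\le w_{\hat y}(\hat s)/(f(t)_++1)$. For $s>\hat s$, on both parts of the path,
\[
(\log w_{\hat y})'(s)\ge-\pi_{\hat y}(s)'\gamma_{\hat y}(s)\ge-f(\gamma_{\hat y}(s))\ge-f(t)-(s-\hat s).
\]
By (\ref{eq:mills}), $\int_{\hat s}^\infty w_{\hat y}\ge w_{\hat y}(\hat s)/(f(t)_++1)$. So $\PV\ge1/2$.

(d) Let $b=\int_{-\tau}^0\pi_y(u)du\ge0$, so that $\gamma_y(-\tau)=y-\Omega b$. Integrating (\ref{eq:w}) gives
\begin{align*}
\log w_y(-\tau)&=-\beta\tau+\beta\{f(y)-f(y-\Omega b)\}+b'y-\|b\|_\Omega^2/2\\
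&\le-\beta\tau+(\beta+\|v\|_\Omega)\|b\|_\Omega-\|b\|_\Omega^2/2 .
\end{align*}
Maximize over $\|b\|_\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disint}]
Write $t=\mu+Rz$. The function $z\mapsto f(\mu+Rz)$ has gradient $V$ and Hessian $\widetilde H$. The field $V$ is real analytic. It is not identically zero, because its divergence is $\beta(1-\|V\|^2)$. So $\{V=0\}$ is a null set.

Let $\mathcal M=\{z:\mu+Rz\in\Surf\}$. By (\ref{eq:gradpsi}), $\mathcal M$ is a smooth hypersurface whose unit normal $\nu$ is proportional to $(2\kappa I+\beta\widetilde H)V$, and $\nu'V>0$. For $z_0\in\mathcal M$ and $y=\mu+Rz_0$, put $z(s)=z_0+R\int_0^s\pi_y(u)du$. By Lemma \ref{lem:paths}, $(z_0,s)\mapsto z(s)$ is a bijection from $\mathcal M\times\R$ onto $\{V\ne0\}$.

For $s<0$, Liouville's formula shows that the Jacobian of this map is
\[
\nu'V\exp\Big\{-\int_s^0\beta\big(1-\kappa(\gamma_y(u))\big)du\Big\},
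\]
with $\nu'V$ evaluated at $z_0$. For $s>0$, the differential sends a tangent vector $e$ to $(I+s\widetilde H)e$ and the $s$-direction to $V$. The Jacobian is therefore
\[
\det(I+s\widetilde H)\,\nu'(I+s\widetilde H)^{-1}V=\nu'V\,Q_y(s).
\]
Finally, the standard normal density at $z(s)$ is its value at $z_0$ multiplied by
\[
\exp\Big\{-\int_0^s\dot z(u)'z(u)\,du\Big\}=\exp\Big\{-\int_0^s\pi_y(u)'(\gamma_y(u)-\mu)\,du\Big\}.
\]
Multiplying by the Jacobian gives the stated conditional density given $z_0$. It depends on $z_0$ only through $y$.
\end{proof}

\section{Proof of Theorems \ref{thm:size} and \ref{thm:power}}

\subsection{Auxiliary Lemmas}

For the power calculation we also use the $p$-value based on the straight part alone. Let $\PV^+=\int_{\hat s}^\infty w_{\hat y}/\int_0^\infty w_{\hat y}$ if $\psi(t)>0$, and $\PV^+=1$ otherwise. Then $\PV\le\PV^+$. By Lemma \ref{lem:det}(a), there are universal constants $\kappa_0>0$ and $K_0\ge1$ such that
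\begin{equation}\label{eq:K0}
\kappa(\hat y)\ge\kappa_0\ \text{ and }\ \hat s+1\le K_0\beta\qquad\text{whenever }\psi(t)>0\text{ and }f(t)\le8\beta .
\end{equation}

Let $\delta\in(0,1)$. Let $\chi,h:\R\to[0,1]$ be smooth, with their first $r$ derivatives bounded by $C\delta^{-r}$. Suppose $\chi$ is constant on $(-\infty,-1]$ and zero on $[8\beta,\infty)$, and $h$ is zero on a neighborhood of $[1/2,1]$. We call $G(t,\Omega)$ a \emph{smoothed test} if it has one of the forms
\[
\chi(f(t)),\qquad \chi(f(t))\,h(\PV^+(t,\Omega)),\qquad \chi(f(t))\,h(\PV(t,\Omega)),
\]
where in the third form $\chi$ is zero on $[0.36\beta-1,\infty)$. The symbol $N$ denotes a bound of the form $C(\beta/\delta)^C$. Here $C$ depends only on $(r,\epsilon,M,\alpha)$ and may change from line to line.

The next lemma is the main technical step. Its bounds depend on $p$ only through $\beta$.

\begin{lemma}\label{lem:smooth}
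A smoothed test is $r$ times continuously differentiable in $t$. For all $t$ and all correlation matrices $\Omega,\Omega_1$,
\begin{enumerate}
\item[\textup{(a)}] $\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}G|\le N$ for $1\le k\le r$;
\item[\textup{(b)}] $\sum_{j:\,t_j\le-\Lambda}|\partial_jG|\le Ne^{-\Lambda/8}$ for $\Lambda\ge4K_0\beta$;
\item[\textup{(c)}] $|G(t,\Omega_1)-G(t,\Omega)|\le N|\Omega_1-\Omega|_\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
Under Assumption \ref{as}, for any $\mu\in\R^p$ and any smoothed test $G$,
\[
|\E G(\hat t,\widehat\Omega)-\E G(t,\Omega)|\le Nn^{-\epsilon},
\]
where $t$ is normal with mean $\mu$ and variance $\Omega$.
\end{lemma}

\begin{lemma}\label{lem:iid}
Suppose the data are i.i.d., \textup{(\ref{eq:iid})} holds, and $\log p\le n^{\epsilon_0/(4r)}$. Then Assumption \ref{as} holds for the sample variances and correlations, with $\epsilon$ and $M$ depending only on $(r,\epsilon_0)$.
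\end{lemma}

\subsection{Proof of Theorem \ref{thm:size}}

Take $\chi=1$ on $(-\infty,0.35\beta-1]$ and $\chi=0$ on $[0.36\beta-1,\infty)$. For $\delta<\min(\alpha,1/2-\alpha)$, take $h^-\le1\{\cdot\le\alpha\}\le h^+$ that agree outside $[\alpha-\delta,\alpha+\delta]$. With $G^\pm=\chi(f)h^\pm(\PV)$,
\begin{equation}\label{eq:sandwich}
G^-\le1\{\PV\le\alpha\}\le G^++1-\chi(f).
\end{equation}
In the normal model with $\mu\le0$, the union bound gives
\[
\E[1-\chi(f(t))]\le p\,e^{-(0.31\beta-1)^2/2}\le Ce^{-\beta^2/200}\le Cn^{-1/8}.
\]
A nondecreasing density on $(0,1)$ is at most $2$ on $(0,1/2)$. So Theorem \ref{thm:normal}(a) gives $\E(G^+-G^-)\le4\delta$ in the normal model. By Lemma \ref{lem:transfer}, the difference in part (a) is at most
\[
\rho_n:=C(\delta+n^{-1/8})+Nn^{-\epsilon}.
\]
Choose $\delta=n^{-c_1}$ with $c_1$ small, and then $c$ small, so that $N\le Cn^{\epsilon/2}$ when $\log p\le n^c$. This proves (a), small $n$ being absorbed in $C$.

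For (c), let $G_J^+$ be the reduced version of $G^+$. Both are now evaluated at the data. By (\ref{eq:sandwich}) and the bounds just proved, applied to the full and the reduced problem,
\[
\E|\phi-\phi_J|\le\rho_n+\E|G^+-G_J^+| .
\]
Let $g=n^{-1/2}\sum_i\xi_i$. Lemma \ref{lem:transfer}, applied to $\chi(f)$ for the centered moments with known variance, gives $\Pr(\max_jg_j>\beta)\le\rho_n$. Since $\hat t_j=(\mu_j+g_j)\sigma_j/\hat\sigma_j$, we have $\hat t_j\le-\Lambda/2$ for all $j\notin J$ outside an event of probability $C\rho_n$.

When this holds, subtract $u$ from each coordinate outside $J$ and let $u\to\infty$. Then $G^+\to G^+_J$. Indeed, if the reduced point has $\psi>0$ and $f+1<3\beta/8$, the proof of Theorem \ref{thm:normal}(c) applies, with Lemma \ref{lem:det}(c) providing the domination. Otherwise $G^+$ is eventually zero and $G_J^+=0$; see the first paragraph of the proof of Lemma \ref{lem:smooth}. Integrating Lemma \ref{lem:smooth}(b) over $u$ gives $|G^+-G^+_J|\le Ne^{-\Lambda/16}$. Thus
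\[
\Pr(\phi\ne\phi_J)\le C\rho_n+Ne^{-\Lambda/16}.
\]
Since $\beta\le\Lambda$, taking $\delta=\max(n^{-c_1},e^{-c_1\Lambda})$ with $c_1$ small proves (c).

Part (b) follows from (c), part (a) for $\phi_J$, and Theorem \ref{thm:normal}(b). \qed

\subsection{Proof of Theorem \ref{thm:power}}

(a) We may assume $\kappa(t)>0$ and $x:=f(t)-6\beta>0$. We claim that $(\log w_y)'(s)\le-1$ whenever $f(\gamma_y(s))\ge6\beta$. For $s<0$, the derivative is at most $1.04\beta-f(\gamma_y(s))$ by (\ref{eq:basic}), which suffices.

For $s>0$, put $v=(f(y)+1)/\beta\ge0$, so that $\sqrt{\kappa(y)}=e^{-2v}$. Since $s\sqrt{\kappa(y)}\ge f(\gamma_y(s))-f(y)\ge\beta(6-v)_+$,
\[
(\log w_y)'(s)\le\beta-\pi'y-s\kappa\le1+\beta\{1.04-v-e^{-2v}(6-v)_+\}.
\]
For $v<1.54$ we have $(1.54-v)e^{2v}\le e^{2.08}/2<6-v$. So the expression in braces is at most $-1/2$ for all $v\ge0$, and the claim follows from $\beta>4$.

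By Lemma \ref{lem:det}(a), the claim applies to all $s\ge\hat s-x$. The weight beyond $\hat s$ is therefore at most $w_{\hat y}(\hat s)$, and the weight before it is at least $(e^x-1)w_{\hat y}(\hat s)$. Hence $\PV\le e^{-x}$.

(b) If $\Delta\ge7\beta$, then $\max_j\hat t_j-6\beta\to\infty$ in probability, and (a) applies. Suppose then that $\Delta/\omega\to\infty$, where $\omega=\sqrt{\log(2k)}$. Take $K=K_0+3$.

Let $\chi=1$ on $(-\infty,7\beta]$ and $\chi=0$ on $[8\beta,\infty)$. Let $h=1$ on $[0,\alpha/2]$ and $h=0$ on $[\alpha,\infty)$. By (a), $1-\phi\le\chi(f)(1-h(\PV^+))$ for large $n$. By Lemma \ref{lem:transfer}, it is enough to show that
\begin{equation}\label{eq:goal}
\Pr\big(f(t)\le8\beta,\ \PV^+>\alpha/2\big)\to0
\end{equation}
when $t=\mu+g$ and $g$ is centered normal with variance $\Omega$.

Let $J=\{j:\mu_j>-K\beta\}$. We have $f(t)\ge\Delta-O_p(1)$ and $\E\max_{j\in J}|g_j|\le C\omega$. Also $\E[|g|_\infty1\{|g|_\infty>\beta\}]\to0$. On $\{|g|_\infty\le\beta\}$, the vector $\pi(t)$ has mass at most $e^{-\beta^2}$ outside $J$. Gaussian integration by parts therefore gives
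\[
\E\,\beta(1-\kappa(t))=\E\,\pi(t)'g\le C\omega .
\]
If $\psi(t)\le0$ and $-1\le f(t)\le8\beta$, then $\beta(1-\kappa(t))\ge c_2(f(t)+1)$ for a universal $c_2>0$. By Markov's inequality, $\Pr(f(t)\le8\beta,\ \psi(t)\le0)\to0$.

Now suppose that $\psi(t)>0$, $f(t)\le8\beta$ and $|g|_\infty\le\beta$. Evaluate $\pi$ and $\kappa$ at $\hat y$. By (\ref{eq:K0}), $\hat y_j\le-2\beta$ for $j\notin J$, while $f(\hat y)\ge-1$. So $\pi$ has mass at most $e^{-\beta^2}$ outside $J$. Hence $\Ent(\hat y)/\beta\le C\omega$ and $b:=(\pi'g)_++1=O_p(\omega)$. Since $f(t)\le f(\hat y)+\hat s$, we also have $f(\hat y)+1+\hat s\kappa\ge\kappa_0(f(t)+1)$. Therefore
\[
\lambda:=\pi'\mu=f(\hat y)+\hat s\kappa-\Ent(\hat y)/\beta-\pi'g\ \ge\ \kappa_0\Delta-O_p(\omega).
\]

Given $\hat y$ and $\hat s>0$, Lemma \ref{lem:disint} shows that $\hat s$ has a density $\rho(s)\propto w_{\hat y}(s)e^{\lambda s}$ on $(0,\infty)$. It satisfies $(\log\rho)'(s)\ge-\pi'g+(\hat s-s)\kappa$. By (\ref{eq:mills}) and $\int\rho=1$, it follows that $\rho\le b$ on $(0,\hat s]$.

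Fix $\eta\in(0,1/2)$. With conditional probability $1-2\eta$ we have $\int_0^{\hat s}\rho\ge2\eta$, and then $\int_0^{\hat s-\eta/b}\rho\ge\eta$. If also $\lambda\ge0$, then
\[
\PV^+=\frac{\int_{\hat s}^\infty\rho(s)e^{-\lambda s}ds}{\int_0^\infty\rho(s)e^{-\lambda s}ds}\le\eta^{-1}e^{-\eta\lambda/b}.
\]
Since $\lambda/b\to\infty$ in probability on the event under consideration and $\eta$ is arbitrary, (\ref{eq:goal}) follows. \qed

\subsection{Proof of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We treat the third form. The second is handled in the same way with Step 3 omitted, and the first needs only the bounds for $f$. By Lemma \ref{lem:det}(c), $G=0$ where $\psi(t)\le0$. If $\psi(t)>0$ and $f(t)+1\le3\beta/8$, Lemma \ref{lem:det}(b,c), applied to $\hat y$, gives
\[
\PV(t,\Omega)\ge\frac12-(f(\hat y)_++1)\int_0^{\hat s}w_{\hat y}.
\]
By (\ref{eq:dpsi}) and (\ref{eq:base}), $\hat s\le N\psi(t)$. So $G$ also vanishes when $\psi(t)$ is positive and sufficiently small. It therefore suffices to work on the open set $\{\psi>0,\ f+1<3\beta/8\}$, where (\ref{eq:K0}) holds and $f(t)\ge-1$.

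\emph{Step 0: rules for derivatives.} For a scalar function $a$, let $[a]$ be the sum of $|a|$ and the absolute values of all its partial derivatives of order at most $r$. For a vector or matrix function, let $[a]_\infty$ be the maximum, and $[a]_1$ the sum, of this quantity over the entries. The product rule gives $[ab]\le C[a][b]$. For an outer function $F$, the chain rule bounds the order-$k$ derivative sum of $F(y(\cdot))$ by a constant times the derivative sums of $F$, multiplied by a polynomial in the largest derivative sum of a coordinate of $y$. Neither rule has a constant that depends on $p$.

From $\partial_j\pi_l=\beta\pi_l(1\{j=l\}-\pi_j)$ and induction, the order-$k$ derivative sum of $\pi_l$ is at most $C\beta^k\pi_l$. For $k\ge1$, that of $\log\pi_l$ is at most $C\beta^k$. So that of $\Ent$ is at most $C\beta^k(1+\Ent)$. For any function $d(t)$, with all quantities evaluated at $t+d$, we obtain
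\begin{equation}\label{eq:rule}
[f]+[\Ent]+[\kappa]+[\pi]_1+[H]_1\le N(1+[d]_\infty)^C .
\end{equation}

For $s\ge0$ let $L=(I+s\Omega H)^{-1}$ and $\Gamma=L\Omega=R(I+s\widetilde H)^{-1}R$. Since $0\preceq\Gamma\preceq\Omega$, we have $|\Gamma|_\infty\le1$. Since $L=I-s\Gamma H$, the absolute row sums of $L$ are at most $1+2s\beta$. Moreover,
\begin{equation}\label{eq:matrix}
\partial\Gamma=-\Gamma\,\partial(sH)\,\Gamma,\qquad \partial\log\det(I+s\Omega H)=\tr\{\Gamma\,\partial(sH)\}.
\end{equation}

\emph{Step 1: the point $\hat y$.} Let $d(t,s)=y_s-t$, which solves $d+s\Omega\pi(t+d)=0$. Treat $s\le K_0\beta$ as an additional coordinate. For an index tuple $a$ of length $k$, differentiation gives
\[
\partial^ad=-L\Omega\,T_a,\qquad T_a=\partial^a\{s\pi(t+d)\}-sH\,\partial^ad .
\]
The vector $T_a$ contains derivatives of $d$ of order below $k$ only. By induction and Step 0, $\sum_a|T_a|_1\le N$. Since $|d|_\infty\le s$ and $|L\Omega|_\infty\le1$, we get $[d]_\infty\le N$.

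The root $\hat s(t)$ solves $\psi(t+d(t,s))=0$. By (\ref{eq:dpsi}), the $s$-derivative of the left side at the root is $-2q_{\hat y}(\hat s)/\beta$. Its absolute value is at least $1/N$ by (\ref{eq:q}) and (\ref{eq:K0}). Repeated implicit differentiation gives $[\hat s]\le N$, and then $[\hat y-t]_\infty\le N$.

\emph{Step 2: the straight part.} By (\ref{eq:rule}) and (\ref{eq:matrix}), at $\hat y$ we have
\[
[\Gamma]_\infty+[\log\det(I+s\Omega H)]+[q_{\hat y}(s)]\le N(1+s)^C,
\]
where derivatives in $s$ are included. With (\ref{eq:q}) and (\ref{eq:basic}), this gives $[\log w_{\hat y}(s)]\le N(1+s)^C$ for $s\ge0$.

Let $Z=\int_0^\infty w_{\hat y}$, which is at least $1/N$ by Lemma \ref{lem:det}(b). Since $(\log w_{\hat y})'\le\beta-\pi'\hat y-s\kappa_0$, there is an $s_0\in[1,N]$ such that $(\log w_{\hat y})'\le-1$ beyond $s_0-1$. Then $w_{\hat y}(s)\le Ze^{-(s-s_0)}$ for $s\ge s_0$, so $\int_0^\infty(1+s)^Cw_{\hat y}\le NZ$. Differentiating under the integral yields
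\[
[Z]+\Big[\int_0^\infty w_{\hat y}(\hat s+u)\,du\Big]\le NZ .
\]

\emph{Step 3: the curved part.} Let $d(\tau)=\gamma_{\hat y}(-\tau)-t$ for $\tau\ge0$. It solves $\dot d=-\Omega\pi(t+d)$, with linearization $\dot v=-\Omega H(\tau)v$. Start the linear equation from $v_0$ at time $\tau_0$ and write $v=v_0+R\zeta$, where $\dot\zeta=-RHv$ and $\zeta(\tau_0)=0$. Since $H$ is positive semidefinite,
\[
\frac12\frac{d}{d\tau}\|\zeta\|^2=-(v-v_0)'Hv\le\frac14v_0'Hv_0\le\frac\beta4|v_0|_\infty^2 .
\]
The rows of $R$ are unit vectors. So the solution operator $U(\tau,\tau_0)$ has absolute row sums at most $1+\sqrt{\beta\tau}$ for $0\le\tau_0\le\tau$. This is the stability that makes the backward direction usable.

Differentiating the equation for $d$ and using Duhamel's formula,
\[
\partial^ad(\tau)=U(\tau,0)\partial^ad(0)-\int_0^\tau U(\tau,u)\,\Omega\,T_a(u)\,du,\qquad T_a=\partial^a\{\pi(t+d)\}-H\partial^ad .
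\]
Again $T_a$ contains only lower-order derivatives of $d$. Induction and Step 1 give $[d(\tau)]_\infty\le N(1+\tau)^C$. By (\ref{eq:basic}) and (\ref{eq:rule}), $[\log w_{\hat y}(-\tau)]\le N(1+\tau)^C$. Lemma \ref{lem:det}(c) gives $w_{\hat y}(-\tau)\le e^{-\tau}$, so
\[
\Big[\int_{-\infty}^0w_{\hat y}\Big]\le N\le NZ .
\]
The denominator of (\ref{eq:P}) is at least $Z$. Steps 2 and 3 and the quotient rule therefore give $[\PV]\le N$, which proves (a).

\emph{Step 4: part (b).} Let $I=\{j:t_j\le-\Lambda\}$. Differentiate once in a direction $e$ that is supported on $I$ and has $|e|_\infty\le1$. In all the equations above, $t$ enters only through $f$, $\pi$, $H$ and $\Ent$ at points $t+d$. At fixed $d$, their derivatives in the direction $e$ have $|\cdot|_1$-norm at most $N\sum_{j\in I}\pi_j(t+d)^{1/2}$.

At the point $\gamma_{\hat y}(-\tau)$ we have $|d|_\infty\le\hat s+\tau$ and $f\ge-1-\tau$. For $\tau\le\Lambda/4$ and $j\in I$, this gives
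\[
\pi_j\le e^{\beta(-\Lambda+\hat s+1+2\tau)}\le e^{-\beta\Lambda/4}.
\]
The same bound holds at $t$. At all these points, $\sum_{j\in I}\pi_j^{1/2}\le pe^{-\beta\Lambda/8}\le e^{-\Lambda/8}$.

The first-order equations in Steps 1--3 are linear in these derivatives. So each first-order bound gains the factor $e^{-\Lambda/8}$, except in Step 3 for $\tau>\Lambda/4$. That range contributes at most $N\int_{\Lambda/4}^\infty(1+\tau)^Ce^{-\tau}d\tau\le Ne^{-\Lambda/8}$. Maximizing over $e$ proves (b).

\emph{Step 5: part (c).} Let $E=\Omega_1-\Omega$ and differentiate once along $\Omega+uE$, $0\le u\le1$. These are all correlation matrices. The direct effect of $u$ is $E\pi$ on $\Omega\pi$, $\pi'E\pi$ on $\kappa$, $LEL'$ on $\Gamma$, and $s\tr(LEH)$ on the log determinant. Each has entries at most $N(1+s)^2|E|_\infty$. The first-order equations in Steps 1--3 are linear in these effects. So $|\partial_uG|\le N|E|_\infty$, and (c) follows by integration.
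\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
The gradient of $G$ vanishes unless $\max_jt_j\le8\beta$. Summing Lemma \ref{lem:smooth}(b) over unit ranges of $t_j$ and using Lemma \ref{lem:smooth}(a), we get $\sum_j|t_j||\partial_jG|\le N$ everywhere. Let $g=n^{-1/2}\sum_i\xi_i$, so that $\hat t_j=(\mu_j+g_j)\sigma_j/\hat\sigma_j$. Integrate along the segment from $\mu+g$ to $\hat t$ and use Lemma \ref{lem:smooth}(c) and Assumption \ref{as}(c). This gives
\[
\E|G(\hat t,\widehat\Omega)-G(\mu+g,\Omega)|\le Nn^{-\epsilon}.
\]

Now replace the $\xi_i$, one at a time, by independent centered normal vectors $\zeta_i$ with the same variances. At the $i$th step, expand $G$ to order $r-1$ around the sum without its $i$th term. The terms of order at most two cancel in expectation. By Lemma \ref{lem:smooth}(a), independence and H\"older's inequality, a term in $\xi_i$ of order $k$, $3\le k<r$, contributes at most $Nn^{-k/2}\max_j\E|\xi_{ij}|^k$. The remainder contributes at most $Nn^{-r/2}\E|\xi_i|_\infty^r$.

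The same bounds hold for the terms in $\zeta_i$, because $\E|\zeta_{ij}|^k\le C\E|\xi_{ij}|^k$ and $\E|\zeta_i|^r_\infty\le C\beta^r\E|\xi_i|_\infty^r$. Sum over $i$, use $x^k\le x^3+x^r$ for $x\ge0$, and apply Assumption \ref{as}(b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iid}]
Since $\E\xi_{1j}^2=1$, H\"older's inequality gives
\[
n^{-1/2}\E|\xi_{1j}|^3\le(n^{1-r/2}\E|\xi_{1j}|^r)^{1/(r-2)}.
\]
This and (\ref{eq:iid}) verify part (b).

For part (c), let $\eta=n^{-\epsilon_0/(2r)}$. Condition (\ref{eq:iid}) forces $\epsilon_0\le r/2-1$, so $\eta\sqrt n\ge1$. Replace $\xi_i$ by zero when $|\xi_i|_\infty>\eta\sqrt n$. By Markov's inequality, this changes the sample with probability at most $n^{-\epsilon_0/2}$, and it changes first and second moments by at most $\eta$. The truncated coordinates and their pairwise products are bounded by $\eta^2n$ and have second moments at most $\eta^2n$. By Bernstein's inequality, each of their sample means is within $\sqrt\eta$ of its expectation, except with probability $2e^{-1/(4\eta)}$. A union bound with $\log p\le\eta^{-1/2}$ completes the proof.
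\end{proof}

\section{Proof of Corollary \ref{cor}}

There are at most $2n$ cubes, so $\beta\asymp\sqrt{\log n}$. For a cube $B$ of volume $|B|$, we have $|B|/M^2\le\sigma_B^2\le M^3|B|$. Hence $|\xi_i|_\infty\le2M^2n^{(1-\eta)/2}$, and (\ref{eq:iid}) holds for large $n$ with $r>4/\eta$ and $\epsilon_0=1$. Part (a) follows from Lemma \ref{lem:iid} and Theorems \ref{thm:normal} and \ref{thm:size}(a).

For (b), let $v$ be the maximum of the regression function. Take a dyadic cube $B$ whose closure contains a maximizer and whose side is within a factor of two of $(\log n/n)^{1/(2a+d)}$. It is among the instruments for large $n$. If $C'$ is large, the regression function is at least $v/2$ on $B$. Then $\mu_B\ge c_3\sqrt{n|B|}\,v\ge c_4C'\sqrt{\log n}$, where $c_3,c_4>0$ depend only on $M$ and $d$. This exceeds $7\beta$ for large $C'$, and Theorem \ref{thm:power}(b) applies. \qed

\end{document}
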